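# Open-loop Nash equilibria of stochastic delay Volterra games: global well-posedness under a range condition and its necessity for convolution kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [B. Yang, T. Guo, arXiv:2501.14263] a maximum principle was derived for nonzero-sum games of stochastic delay Volterra integral equations (SDVIEs, for short). It leaves open when an equilibrium exists. We study this question for games with deterministic coefficients having bounded Lipschitz derivatives, uncontrolled diffusion, control-affine drift, compact convex control sets, and separate state and strongly convex control costs. If the control kernel lies in the range of the noise kernel, the coupled forward-backward system of the maximum principle has exactly one solution on every finite horizon, without monotonicity or smallness. Every game that is convex in each player's own control then has exactly one open-loop Nash equilibrium. For nonzero additive convolution noise and a common convolution control kernel, we prove that the range condition is also necessary. Whenever it fails, some convex two-player game, with path-dependent costs and time-dependent control sets, has no open-loop equilibrium.

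## 1. Introduction and motivation

Since the work of Yong [18], backward stochastic Volterra integral equations (BSVIEs, for short) have served as the adjoint equations of control systems with memory. Yang and Guo [17] used anticipated BSVIEs to obtain necessary conditions for Nash equilibria of games driven by SDVIEs. These conditions form a fully coupled forward-backward system, which is not solved there. Even in their linear-quadratic example it may have no solution (see Example 3). This paper asks which dynamics guarantee that an equilibrium exists.

We consider $N$ players with controls $u=(u_1,\dots,u_N)$ and the $\mathbb R^n$-valued state

$$X(t)=\phi(t)+\int_0^t\big[b(t,s,\mathbf X(s))+\beta(t,s,\mathbf X(s))u(s)\big]ds+\int_0^t\sigma(t,s,\mathbf X(s))\,dW(s),\quad t\in[0,T].\tag{1.1}$$

Here $X=\phi$ on $[-\delta,0)$, $\beta=(\beta_1,\dots,\beta_N)$, and

$$\mathbf X(s)=\Big(X(s),\ X(s-\delta),\ \int_{-\delta}^0e^{\lambda\tau}X(s+\tau)\,d\tau\Big)$$

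contains both a pointwise and an average delay. Player $i$ minimizes

$$J_i(u)=\mathbb E\Big[G_i(X)+\int_0^Tc_i(t,u_i(t))\,dt\Big].\tag{1.2}$$

For Markovian equations, nondegenerate noise makes coupled forward-backward systems globally solvable, by Ma, Protter and Yong [12] and Delarue [3]. That noise can select a unique equilibrium is also known in economics [7]. Less is known for systems with memory. Hu, Ren and Touzi [9] solve path-dependent forward-backward equations as long as a dominating ordinary differential equation stays bounded. Wang, Yong and Zhou [16] solve the linear Volterra system of a control problem, and note the absence of a general result on arbitrary horizons. Li, Wang and Yong [11] treat deterministic nonlinear Volterra systems under a monotonicity condition. Linear-quadratic Volterra games are solved in [1, 14] under structural assumptions on the cost operators.

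Closest to our setting is Fontana [6], who lets the control act through the noise coefficient in order to use a weak formulation. He obtains mean field equilibria, their uniqueness under monotonicity, and approximate equilibria for finitely many players. For (1.1), that structure is the *range condition*

$$\beta(t,s,x)=\sigma(t,s,x)\,\theta(s,x),\qquad\theta\text{ bounded and independent of }t.\tag{1.3}$$

We show that (1.3) governs the existence of exact equilibria in the strong formulation. Under the standing assumptions (A1)–(A2) below, our results are as follows.

* **Sufficiency (Theorem 1).** If (1.3) holds, or holds up to a small error, the system of the maximum principle has exactly one solution for any given $T$. Singular kernels and multiplicative noise are allowed.
* **Necessity (Theorem 3).** Let $N\ge2$, $\beta_i=B(t-s)$ and $\sigma=S(t-s)\not\equiv0$. Then every convex game has an equilibrium if and only if $B=S\Theta$ for a constant matrix $\Theta$. In that case the equilibrium is unique.

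In particular, for an ordinary drift control and Riemann–Liouville fractional noise, existence for all convex games holds exactly when $H=1/2$. With Brownian noise, state delays never destroy this property, whereas any control delay in $(0,T)$ does.

Several tools come from earlier work. The removal of state delays by enlarging the state follows [13], the forward curve as a state variable comes from [15], and Girsanov transformations were applied to forward-backward equations in [2]. The link between Burgers shocks and multiple equilibria appears in [4]. Our counterexample is related in spirit to the need for public randomization found in [8].

Section 2 gives the assumptions and a basic estimate, and Section 3 proves well-posedness. Section 4 constructs a scalar game without equilibrium. Section 5 embeds that game into every convolution system violating the range condition.

## 2. Preliminaries

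Let $W$ be an $m$-dimensional Brownian motion, $\mathbb F=(\mathcal F_t)$ its augmented filtration, and $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. We write $|y|_l$ for the norm of $L^l(0,T)$ and $\|y\|_l=(\mathbb E|y|_l^l)^{1/l}$. Processes defined on a subinterval are extended by zero, and coefficients vanish for $t\le s$. Stochastic integrals depending on a parameter are taken in jointly measurable versions.

Fix $L\ge1$ and $q\in(2,\infty)$, and define $p$ by $1/p+1/q=1/2$. We assume:

**(A1)** The functions $\phi,b,\beta,\sigma$ are deterministic and Borel, and $\phi$ is bounded. There is $k\ge0$ with $|k|_q\le L$ such that $|b(t,s,0)|$, $|\sigma(t,s,0)|$ and $|\beta(t,s,x)|$ are at most $k(t-s)$. The $x$-derivatives of $b,\beta,\sigma$ exist, are bounded by $k(t-s)$, and are Lipschitz in $x$ with constant $k(t-s)$.

**(A2)** The control sets $\mathbf U_i(t)\subset\mathbb R^{d_i}$ are deterministic, nonempty, compact, convex, measurable in $t$, and contained in the ball of radius $L$. The function $c_i$ is deterministic and Borel, and $c_i(t,\cdot)$ is $C^1$ near $\mathbf U_i(t)$. Both $c_i$ and $\nabla c_i$ are uniformly bounded on the control sets, and

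$$(\nabla c_i(t,v)-\nabla c_i(t,v'))\cdot(v-v')\ge L^{-1}|v-v'|^2,\qquad v,v'\in\mathbf U_i(t).$$

The functional $G_i:L^2(0,T;\mathbb R^n)\to\mathbb R$ is deterministic and has an $L$-Lipschitz Fréchet gradient. Moreover, either $|\nabla G_i|_2\le L$ for all $i$, or we are in the *linear case*, where $b$ is affine in $x$ and $\beta,\sigma$ do not depend on $x$.

Running costs $G_i(X)=\int_0^Th_i(t,\mathbf X(t))dt$ with bounded Lipschitz gradients are allowed. Quadratic costs are allowed in the linear case.

Let $\mathcal A_i$ be the set of progressively measurable $u_i$ with $u_i(t)\in\mathbf U_i(t)$, and let $\mathcal A=\prod_i\mathcal A_i$.

**Definition 1.** A control $u^*\in\mathcal A$ is a *Nash equilibrium* if each $u_i^*$ minimizes $J_i(\cdot,u^*_{-i})$ over $\mathcal A_i$. The game is *convex* if $J_i(\cdot,u_{-i})$ is convex on $\mathcal A_i$ for every $i$ and every admissible $u_{-i}$.

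By (A2), the map

$$\alpha_i(t,y)=\operatorname*{argmin}_{v\in\mathbf U_i(t)}\{c_i(t,v)+y\cdot v\}$$

is measurable and $L$-Lipschitz in $y$. Put $\alpha(t,y)=(\alpha_i(t,y_i))_{i\le N}$.

The delays can be absorbed into the kernels. For $y$ vanishing at negative times, set

$$(\mathcal Dy)(t)=\Big(y(t),\ y(t-\delta),\ \int_{-\delta}^0e^{\lambda\tau}y(t+\tau)d\tau\Big).$$

By the stochastic Fubini theorem, (1.1) is equivalent to an equation without delay for $\mathbf X$. Its coefficients are obtained by applying $\mathcal D$ in their first variable. This preserves (A1), (A2) and (A3) below, with the same $\theta$ and with $L,\varepsilon$ multiplied by a constant depending on $\delta,\lambda$. **Until the end of Section 3 we work with this equation and write $X$ for $\mathbf X$.**

Fix $t\in[0,T]$. For integrands $A(r,\tau),\Sigma(r,\tau)$ that are adapted in $\tau$ and vanish for $\tau\ge r$, put

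$$I_s(r)=\int_t^sA(r,\tau)d\tau+\int_t^s\Sigma(r,\tau)dW(\tau),\qquad s\in[t,T],\ r\in[0,T].$$

**Lemma 1.** *Let $l\ge2$.*

*(i) If $|A|+|\Sigma|\le\kappa(r-\tau)y(\tau)$, then $\sup_s\|I_s\|_l\le C|\kappa|_2\|y\|_l$.*

*(ii) Let $y,y_0\ge0$ be processes on $[t,T]$, with $y$ adapted and $|y|_l<\infty$ a.s. Suppose that*

$$|A|+|\Sigma|\le C'k(r-\tau)(y+y_0)(\tau),\qquad y(s)\le C'\big(y_0(s)+|I_T(s)|+|I_s|_l\big).$$

*Then $\|y\|_l\le C\|y_0\|_l$.*

*The constants depend only on $l,q,T,L,C'$ and the dimensions. Both statements also hold with $\mathbb E_t$ in place of $\mathbb E$.*

*Proof.* The Burkholder–Davis–Gundy and Hölder inequalities give

$$\mathbb E|I_s(r)|^l\le C|\kappa|_2^{l-2}\int_t^{s\wedge r}\kappa^2(r-\tau)\,\mathbb E y^l(\tau)\,d\tau.$$

Integration in $r$ proves (i). In the situation of (ii), the same inequality gives

$$\mathbb E\int_t^Te^{-\gamma s}\big(|I_T(s)|^l+|I_s|_l^l\big)ds\le C\Big(\frac1\gamma+\int_0^Te^{-\gamma\tau}k^2(\tau)d\tau\Big)\,\mathbb E\int_t^Te^{-\gamma s}(y+y_0)^l\,ds.\tag{2.1}$$

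The factor in parentheses tends to zero as $\gamma\to\infty$, uniformly over $|k|_q\le L$. This proves (ii) when $\|y\|_l<\infty$.

In general, stop when $\int_t^sy^l$ reaches a level $j$. Since $I_T(s)=I_s(s)$, the hypotheses remain true after $y,A,\Sigma$ are set to zero beyond the stopping time. Now let $j\to\infty$. The conditional versions have the same proof. ∎

By (2.1), the Picard maps of the Lipschitz equations used below are contractions in an exponentially weighted norm. By (ii), their solutions are unique even among adapted processes whose paths are only a.s. in $L^l$.

## 3. Well-posedness of the Hamiltonian system

Write $f(t,s,x,u)=b(t,s,x)+\beta(t,s,x)u$. Let $u\in\mathcal A$ have state $X$. The adjoint equation of player $i$ is

$$\begin{aligned}Y_i(t)={}&\nabla G_i(X)(t)+\int_t^T\Big[f_x(s,t,X(t),u(t))^\top Y_i(s)+\sum_{j=1}^m\sigma^j_x(s,t,X(t))^\top Z_i^j(s,t)\Big]ds\\&-\int_t^TZ_i(t,s)\,dW(s).\end{aligned}\tag{3.1}$$

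It is understood in the sense of adapted M-solutions, so that $Y_i(t)=\mathbb EY_i(t)+\int_0^tZ_i(t,s)dW(s)$. Set

$$Y^u_{0i}(t)=\mathbb E_t\int_t^T\beta_i(s,t,X(t))^\top Y_i(s)\,ds,\qquad Y_0^u=(Y^u_{0i})_{i\le N}.$$

The *Hamiltonian system* consists of (1.1), (3.1) and

$$u(t)=\alpha(t,Y_0^u(t)),\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{3.2}$$

The next lemma is the maximum principle of [17, 18] in our setting.

**Lemma 2.** *Under (A1)–(A2), equation (3.1) has a unique adapted M-solution. The derivative of $J_i$ in an admissible direction $v$ of player $i$ is*

$$\mathbb E\int_0^T\big(\nabla c_i(t,u_i(t))+Y^u_{0i}(t)\big)\cdot v(t)\,dt.\tag{3.3}$$

*Every Nash equilibrium satisfies (3.2), and the converse holds for convex games.*

*Proof.* On the space $L^2_{\mathbb F}$ of square integrable adapted processes, define

$$(\mathcal Ky)(r)=\int_0^rf_x(r,s,X(s),u(s))y(s)ds+\int_0^r\sigma_x(r,s,X(s))y(s)dW(s).$$

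By (2.1), $\mathrm{Id}-\mathcal K$ is invertible. Let $\Pi$ be the orthogonal projection onto $L^2_{\mathbb F}$. By martingale representation and Itô's isometry, (3.1) is equivalent to

$$(\mathrm{Id}-\mathcal K^*)Y_i=\Pi\nabla G_i(X).\tag{3.4}$$

This proves the first assertion.

Perturbing $u_i$ by $\vartheta v$ changes $X$ by $O(\vartheta)$ in $\|\cdot\|_4$, by Lemma 1. The Taylor remainder is therefore $O(\vartheta^2)$ in $\|\cdot\|_2$. Hence the derivative of $X$ is

$$(\mathrm{Id}-\mathcal K)^{-1}\int_0^\cdot\beta_i(\cdot,s,X(s))v(s)ds,$$

and (3.4) gives (3.3). Finally, (3.3) is nonnegative for all players and all admissible directions exactly when (3.2) holds. ∎

We next express $Y^u_0$ through forward equations only. Fix $t$, $x\in\mathbb R^n$, $u\in\mathcal A$, a process $X$ adapted on $[t,T]$ with $\|X\|_p<\infty$, and a bounded adapted $\mathbb R^m$-valued process $h$. Let $\Xi=(\Xi_1,\dots,\Xi_N)$ vanish on $[0,t]$ and solve

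$$\Xi(r)=\beta(r,t,x)+\int_t^rf_x(r,s,X(s),u(s))\Xi(s)ds+\int_t^r\sigma_x(r,s,X(s))\Xi(s)\,\big(dW(s)+h(s)ds\big).$$

Define

$$F(t,x,X,u,h)=\Big(\int_t^T\Xi_i(r)^\top\nabla G_i(X)(r)\,dr\Big)_{i\le N}.$$

**Lemma 3.** *Assume (A1)–(A2).*

*(i) If $X$ is the state of $u$, then $Y_0^u(t)=\mathbb E_tF(t,X(t),X,u,0)$ for a.e. $t$.*

*(ii) We have $\|\Xi\|_q\le C$ and*

$$\mathbb E\big|F(t,x,X,u,0)-F(t,x',X',u',h)\big|\le C\big(|x-x'|+\|X-X'\|_p+\|u-u'\|_p+\|h\|_p\big).$$

*Here $C$ depends only on $T,q,L$, the dimensions and the bound on $h$. The same estimates hold under $\mathbb E_t$ for $\mathcal F_t$-measurable $x,x'$.*

*Proof.* For $E\in\mathcal F_t$ we have, column by column,

$$1_E\Xi=(\mathrm{Id}-\mathcal K)^{-1}\big[1_E\beta(\cdot,t,X(t))\big].$$

Together with (3.4), this gives (i).

Lemma 1(ii) with $l=q$ and $y_0=k(\cdot-t)$ bounds $\|\Xi\|_q$. Next apply it to $\Xi-\Xi'$ with $l=2$ and

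$$y_0=k(\cdot-t)|x-x'|+\big(|X-X'|+|u-u'|+|h|\big)|\Xi'|.$$

Since $1/p+1/q=1/2$, Hölder's inequality bounds $\|\Xi-\Xi'\|_2$ by the right-hand side in (ii). The $i$-th component of $F-F'$ equals

$$\langle\Xi_i-\Xi_i',\nabla G_i(X)\rangle+\langle\Xi_i',\nabla G_i(X)-\nabla G_i(X')\rangle.$$

The second term is controlled by the Lipschitz property of $\nabla G_i$. The first is controlled by $|\nabla G_i|_2\le L$, and it vanishes in the linear case. ∎

We allow an error in the range condition:

**(A3)** We have $\beta(t,s,x)=\sigma(t,s,x)\theta(s,x)+\rho(t,s,x)$, where $\theta$ is Borel and $|\theta|\le L$. The function $\rho$ is Lipschitz in $x$ with constant $k(t-s)$, and $|\rho(t,s,x)|\le k_0(t-s)$ for some $k_0\le k$ with $|k_0|_2\le\varepsilon$.

**Theorem 1.** *There is $\varepsilon_0>0$, depending only on $T,q,L,\delta,\lambda$ and the dimensions, with the following property. If (A1)–(A3) hold with $\varepsilon\le\varepsilon_0$, then the Hamiltonian system has exactly one solution $u^*$, and*

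$$\|u-u^*\|_p\le C\,\|u-\alpha(\cdot,Y_0^u)\|_p\qquad\text{for all }u\in\mathcal A.\tag{3.5}$$

*In particular, the game has at most one Nash equilibrium. It has exactly one if it is convex or if $G_1=\dots=G_N$.*

*Proof.* We construct $u^*$ as a feedback of the forward curve of the state.

**Step 1: A map on feedbacks.** Let $\mathbb S=\mathbb R^n\times L^p(0,T;\mathbb R^n)$. Given $t$, an $\mathcal F_t$-measurable $z=(x,\eta)\in L^p(\Omega;\mathbb S)$ and $u\in\mathcal A$, consider

$$\eta_s(r)=\eta(r)+\int_t^sf(r,\tau,X(\tau),u(\tau))d\tau+\int_t^s\sigma(r,\tau,X(\tau))dW(\tau),\qquad X=\eta_T.\tag{3.6}$$

Put $z_s=(X(s),\eta_s)$. For $t=0$ and $\eta=\phi$, this is the state equation. Restarting (3.6) from $(s,z_s)$ reproduces the same solution.

A *feedback* is a measurable map $a$ on $[0,T]\times\mathbb S$ with $a(t,z)\in\prod_i\mathbf U_i(t)$ and

$$|a(t,x,\eta)-a(t,x',\eta')|\le C_0|x-x'|+\Lambda(t)|\eta-\eta'|_p.\tag{3.7}$$

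The constant $C_0$ and the bounded function $\Lambda$ are chosen in Step 2.

Equation (3.6) with $u(s)=a(s,z_s)$ has a unique solution $(X^a,u^a)$, which does not depend on $x$. For deterministic $z$, set

$$P^a(t,z)=\mathbb EF(t,x,X^a,u^a,0),\qquad(\Gamma a)(t,z)=\alpha(t,P^a(t,z)).$$

The Picard iterates depend measurably on $t$. By Lemmas 1 and 3, the solution and $F$ depend continuously on $z$. Hence $P^a$ is jointly measurable.

For deterministic $z$, the solution is independent of $\mathcal F_t$. Approximation by simple random variables therefore gives $\mathbb E_tF(t,x,X^a,u^a,0)=P^a(t,z)$ for random $z$.

Now let $u\in\mathcal A$ be arbitrary, with solution $z_s$ of (3.6). Let $z^a_s$ be the closed-loop solution from the same $(t,z)$, and put $D(s)=|u(s)-a(s,z_s)|$. Then $|u(s)-u^a(s)|\le D(s)+C|z_s-z_s^a|$. Lemma 1(ii), with $y(s)=|z_s-z_s^a|$ and $y_0=D$, gives

$$\mathbb E_t\int_t^T\big(|X-X^a|^p+|u-u^a|^p\big)ds\le C\,\mathbb E_t\int_t^TD^p\,ds.\tag{3.8}$$

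By Lemma 3(ii),

$$\big|\mathbb E_tF(t,x,X,u,0)-P^a(t,z)\big|^p\le C\,\mathbb E_t\int_t^TD^p\,ds.\tag{3.9}$$

The constants in (3.8)–(3.9) depend on $C_0$ and $\Lambda$.

**Step 2: $\Gamma$ preserves (3.7).** In this step no constant depends on $\Lambda$. Since $(X^a,u^a)$ does not depend on $x$, Lemma 3(ii) shows that $\Gamma a$ is Lipschitz in $x$ with a constant independent of $a$. We take this constant as $C_0$.

Fix deterministic $t,x,\eta,\eta'$, and let $(X,\eta_s,u)$ be the closed-loop solution from $(t,x,\eta)$. Define $z_s'=(X'(s),\eta_s')$, $X'=\eta_T'$ and $u'(s)=a(s,z_s')$ by the Lipschitz equation

$$\eta_s'(r)=\eta'(r)+\int_t^s\big[f(r,\tau,X',u)+\rho(r,\tau,X')(u'-u)\big]d\tau+\int_t^s\sigma(r,\tau,X')\,dW(\tau).\tag{3.10}$$

Here $X',u,u'$ are evaluated at $\tau$. Note that $f$ contains $u$ and not $u'$. Put

$$h(s)=\theta(s,X'(s))(u(s)-u'(s)),\qquad dW'=dW+h\,ds.$$

By (A3),

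$$\big[f(r,\tau,X',u)+\rho(r,\tau,X')(u'-u)\big]d\tau+\sigma(r,\tau,X')dW=f(r,\tau,X',u')\,d\tau+\sigma(r,\tau,X')\,dW'.$$

Thus (3.10) is the closed-loop equation from $(t,x,\eta')$, driven by $W'$.

Let $\mathcal E$ be the stochastic exponential of $-\int_t^\cdot h\cdot dW$. Since $h$ is bounded, $W'$ is a Brownian motion under $\mathcal E_T\,d\mathbb P$. By the uniqueness statement following Lemma 1, $z'$ and $\Xi'$ coincide with the Picard solutions under this measure. The law of those solutions does not depend on the probability space. So, with $F=F(t,x,X,u,0)$ and $F'=F(t,x,X',u',h)$,

$$P^a(t,x,\eta)-P^a(t,x,\eta')=\mathbb E[F-F']+\mathbb E[(1-\mathcal E_T)F'].\tag{3.11}$$

Set $\Delta_1=\sup_s\|\eta_s-\eta_s'\|_p$ and $\Delta_2=\|u-u'\|_p$. Note that $\|X-X'\|_p\le\Delta_1$. Lemma 3(ii) bounds the first term of (3.11) by $C(\Delta_1+\Delta_2)$. For the second term,

$$\mathbb E(1-\mathcal E_T)^2=\mathbb E\int_t^T\mathcal E_s^2|h|^2ds\le\|\mathcal E\|_q^2\|h\|_p^2\le C\Delta_2^2.$$

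Moreover, $F'$ lies within $L^2(\Omega)$-distance $C$ of a constant. For bounded gradients this follows from $\|\Xi'\|_q\le C$. In the linear case $\Xi'$ is deterministic, and by Lemma 1, $X'$ lies within $\|\cdot\|_2$-distance $C$ of the solution from $\eta'$ with neither control nor noise. Since $\mathbb E(1-\mathcal E_T)=0$, we obtain

$$|\Gamma a(t,x,\eta)-\Gamma a(t,x,\eta')|\le C(\Delta_1+\Delta_2).\tag{3.12}$$

Now subtract (3.10) from (3.6). Apart from the term containing $\rho$, the integrands are bounded by $Ck(r-\tau)|X-X'|(\tau)$. By Lemma 1(i), the term containing $\rho$ has norm at most $C\varepsilon\Delta_2$. Lemma 1(ii), followed by Lemma 1(i), yields

$$\Delta_1\le C_1\big(|\eta-\eta'|_p+\varepsilon\Delta_2\big).$$

On the other hand, (3.7) gives

$$\Delta_2\le(C_0+\bar\Lambda(t))\Delta_1,\qquad\bar\Lambda(t)=\Big(\int_t^T\Lambda^p\,ds\Big)^{1/p}.$$

Suppose that

$$2\varepsilon C_1(C_0+\bar\Lambda(0))\le1.\tag{3.13}$$

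Then $\Delta_1\le2C_1|\eta-\eta'|_p$, and the right-hand side of (3.12) is at most $C_2(1+\bar\Lambda(t))|\eta-\eta'|_p$. Choose

$$\Lambda(t)=2C_2e^{\gamma(T-t)},\qquad\gamma=(2C_2)^p/p.$$

Then $C_2(1+\bar\Lambda(t))\le\Lambda(t)$. Finally, choose $\varepsilon_0$ so that (3.13) holds for $\varepsilon\le\varepsilon_0$. With these choices, $\Gamma$ maps feedbacks to feedbacks.

**Step 3: The fixed point.** Let $a,a'$ be feedbacks, and apply (3.9) with $u=u^{a'}$. This gives

$$\sup_z|\Gamma a-\Gamma a'|^p(t,z)\le C\int_t^T\sup_z|a-a'|^p(s,z)\,ds.$$

The feedbacks form a nonempty complete metric space under the uniform distance, and some power of $\Gamma$ is a contraction on it. Let $a=\Gamma a$, and let $u^*$ be its closed-loop control from $t=0$, $\eta=\phi$.

**Step 4: Existence and the estimate (3.5).** Let $u\in\mathcal A$ have solution $z_t$ from $t=0$, $\eta=\phi$, and put $D(t)=|u(t)-a(t,z_t)|$. By Lemma 3(i), (3.9) and $a=\Gamma a$,

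$$|\alpha(t,Y_0^u(t))-a(t,z_t)|^p\le C\,\mathbb E_t\int_t^TD^p\,ds.$$

For $u=u^*$ we have $D=0$, so $u^*$ satisfies (3.2). For general $u$,

$$\mathbb ED^p(t)\le C\,\mathbb E|u(t)-\alpha(t,Y_0^u(t))|^p+C\int_t^T\mathbb ED^p(s)\,ds.$$

Gronwall's inequality and (3.8) at $t=0$ give (3.5). In particular, $u^*$ is the only solution of (3.2).

**Step 5: Equilibria.** By Lemma 2, only the case $G_1=\dots=G_N=G$ remains. The functional

$$\Psi(u)=\mathbb E\Big[G(X)+\sum_i\int_0^Tc_i(t,u_i(t))dt\Big]$$

is continuous and bounded below on the closed convex set $\mathcal A\subset L^2_{\mathbb F}$. Ekeland's principle [5] provides a minimizing sequence $u^j$ such that

$$\Psi(u)\ge\Psi(u^j)-j^{-1}\|u-u^j\|_2\qquad\text{for all }u\in\mathcal A.$$

Let $v^j=\alpha(\cdot,Y_0^{u^j})-u^j$. By the computation giving (3.3), the definition of $\alpha$, and (A2), the derivative of $\Psi$ at $u^j$ in the direction $v^j$ is at most $-L^{-1}\|v^j\|_2^2$. Hence $\|v^j\|_2\le L/j$.

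The $v^j$ are uniformly bounded, so (3.5) gives $u^j\to u^*$, and $u^*$ minimizes $\Psi$. Since $J_i-\Psi$ does not depend on $u_i$, the control $u^*$ is a Nash equilibrium. ∎

**Remark 1.** Suppose that $\sigma=K(t,s)\sigma_0(s,x)$ and $\beta=K(t,s)\beta_0(s,x)$, with $\beta_0$ bounded and $\sigma_0\sigma_0^\top$ uniformly positive definite. Then (A3) holds with $\rho=0$, after enlarging $L$. The kernel of $b$ need not be related to $K$. For $N=1$, Theorem 1 also shows that the maximum principle is sufficient for optimality without convexity of $J_1$.

## 4. A scalar convex game without equilibrium

The notation of this section is local. We consider the two-player system

$$dx(t)=(v_1(t)+v_2(t))\,dt+\varsigma(t)\cdot dW(t),\qquad x(0)=0,\tag{4.1}$$

under the following assumption:

**(A4)** The function $\varsigma:[0,T]\to\mathbb R^m$ is smooth, and $\varsigma(t_0)=0\ne\varsigma'(t_0)$ for some $t_0\in(0,T)$.

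The construction works as follows. Just after $t_0$, player 2 amplifies the state so strongly that her conditional marginal cost at $t_0$ must avoid an interval. Just before $t_0$, player 1 stabilizes the state, which prevents this martingale from crossing the interval. Player 2 cannot produce such amplification alone if her cost is convex. We therefore arrange that player 1 helps her in a later time window.

Let $I\subset(0,T)$ be any closed interval of length at most $1$ that contains $t_0$ in its interior and contains no other zero of $\varsigma$. Fix $t_0<t_1<t_2$ in the interior of $I$. Write $w(r,t)=\int_r^t\varsigma\cdot dW$ and

$$\sigma_0^2=\operatorname{Var}w(t_0,t_2),\quad\sigma_1^2=\operatorname{Var}w(t_1,t_2),\quad\sigma_2^2=\operatorname{Var}w(t_2,T),\quad\bar\sigma^2=\sigma_1^2+\sigma_2^2.$$

Let $\mu_0=\min_{t\in[t_2,T]}\mathbb E\cosh^{-2}w(t_0,t)>0$. Fix $\delta_0\in(0,\sigma_0\mu_0)$ such that $I_*=[t_2,t_2+\delta_0]\subset I$.

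We use the following classical fact [10, Chapter V, Theorem 8.1]; see also [12]. Suppose that $\varsigma\neq0$ on $[t',t'']$, that $\mu$ is smooth, and that $g$ is bounded together with all its derivatives. Then

$$U_t+\tfrac12|\varsigma|^2U_{xx}+\mu(U)U_x=0,\qquad U(t'',\cdot)=g,\tag{4.2}$$

has a unique classical solution with $U,U_x,U_{xx}$ bounded. By uniqueness, $U$ is odd in $x$ if $\mu$ and $g$ are odd.

**Lemma 4.** *In this setting, let $x$ and $M$ be adapted processes on $[t',t'']$ with $dx=\mu(M)dt+\varsigma\cdot dW$ and $M(t)=\mathbb E_tg(x(t''))$. Then $M(t)=U(t,x(t))$.*

*Proof.* Put $D(t)=U(t,x(t))-M(t)$. Then $D(t'')=0$, and by Itô's formula the drift of $D$ is $U_x(\mu(M)-\mu(U))$. Thus $\mathbb E|D(t)|\le C\int_t^{t''}\mathbb E|D(s)|ds$, and $D=0$. ∎

We now choose the marginal terminal costs. Given $2<A<R$ and $K>0$, let $g_2$ and $\chi$ be smooth, odd and nondecreasing, with the following properties:

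* $g_2'\le1$ everywhere, $g_2'=1$ on $[0,A-1]$, and $g_2'=0$ on $[A,\infty)$;
* $\chi=0$ on $[0,R]$, and $\chi=1$ on $[R+1,\infty)$.

Put $g_1=K\chi-g_2$. Let $V$ solve (4.2) on $I_*$ with $\mu=-\tanh$ and terminal value $\mathbb Eg_1(\cdot+w(t_2+\delta_0,T))$. Let $\Phi(z)$ be the value at time $T$ of the solution of

$$dy=-1_{I_*}(t)\tanh V(t,y)\,dt+\varsigma\cdot dW,\qquad y(t_2)=z.\tag{4.3}$$

The drift is bounded, Lipschitz and odd. Hence $\Phi$ is a random increasing homeomorphism of $\mathbb R$, independent of $\mathcal F_{t_2}$, and

$$|\Phi(z)-z-w(t_2,T)|\le\delta_0\le1.\tag{4.4}$$

Also, $\Phi(-z)$ has the law of $-\Phi(z)$. For $t\in[t_0,t_1]$, define

$$m_i(t,x)=\mathbb Eg_i\big(\Phi(x+w(t,t_2))\big).$$

These are Gaussian convolutions of bounded odd functions, and $m_2(t,\cdot)$ is nondecreasing.

**Lemma 5.** *The constants $A,R,K$ can be chosen so that*

*(i) $(m_1-m_2)(t,\cdot)$ is nondecreasing for every $t\in[t_0,t_1]$;*

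*(ii) $\partial_xm_2(t_0,0)>1$.*

*Proof.* (i) Gaussian convolution preserves monotonicity, so it suffices to take $t=t_1$. Let $\gamma$ be the density of $w(t_1,t_2)$. Writing $g(z)=g(-\infty)+\int g'(y)1_{y<z}\,dy$, we get

$$\partial_x(m_1-m_2)(t_1,x)=\int(K\chi'-2g_2')(y)\,\pi(x,y)\,dy,\qquad\pi(x,y)=\mathbb E\gamma(x-\Phi^{-1}(y)).$$

By (4.4), $x-\Phi^{-1}(y)$ differs by at most $1$ from $\zeta=x-y+w(t_2,T)$. The ratio $\gamma(x-\Phi^{-1}(y))/\gamma(\zeta)$ therefore lies between $\exp(\pm(1+|\zeta|)/\sigma_1^2)$.

The number $\mathbb E\gamma(\zeta)$ is the centered Gaussian density of variance $\bar\sigma^2$ at $x-y$. Under the probability with density $\gamma(\zeta)/\mathbb E\gamma(\zeta)$, the variable $\zeta$ is Gaussian with mean $(x-y)\sigma_1^2/\bar\sigma^2$ and variance $\sigma_1^2\sigma_2^2/\bar\sigma^2$. Consequently

$$\Big|\log\pi(x,y)+\frac{(x-y)^2}{2\bar\sigma^2}\Big|\le C_*(1+|x-y|),$$

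where $C_*$ depends only on $\sigma_1,\sigma_2$. For $x\ge0$, $y\in[R,R+1]$ and $|y'|\le A$, it follows that

$$\log\frac{\pi(x,y')}{\pi(x,y)}\le\frac{(R+1)^2-2x(R-A)}{2\bar\sigma^2}+C_*(3+2x+R+A).$$

Take $R\ge A+2C_*\bar\sigma^2$ and

$$K=4A\exp\Big\{\frac{(R+1)^2}{2\bar\sigma^2}+C_*(3+R+A)\Big\}.\tag{4.5}$$

Then

$$K\int_R^{R+1}\chi'(y)\pi(x,y)\,dy\ge4A\sup_{|y'|\le A}\pi(x,y')\ge2\int g_2'(y)\pi(x,y)\,dy.$$

For $x<0$, use $y\in[-R-1,-R]$ instead. This proves (i).

(ii) Start (4.3) from $w_0=w(t_0,t_2)$ and put $\xi=\Phi(w_0)$. Differentiating the Gaussian density gives

$$\sigma_0^2\,\partial_xm_2(t_0,0)=\mathbb E[w_0g_2(\xi)].$$

Since $V(t,y(t))$ is a martingale,

$$\xi=w(t_0,T)+\int_{I_*}v(t)dt,\qquad v(t)=\tanh\big(\mathbb E_tg_2(\xi)-K\mathbb E_t\chi(\xi)\big).$$

For $t\in I_*$ we have $|\mathbb E_t\xi-w(t_0,t)|\le\delta_0$. We also have

$$|g_2(\xi)-\xi|\le r_A:=(|w(t_0,T)|+1)1_{\{|w(t_0,T)|>A-2\}},$$

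$$K|\mathbb E_t\chi(\xi)|\le2K\exp\Big\{-\frac{(R-1-|w(t_0,t)|)_+^2}{2\sigma_2^2}\Big\}=:o_R(t).$$

Fix $A$. Because $\sigma_2<\bar\sigma$, (4.5) implies that $o_R(t)\to0$ a.s. as $R\to\infty$. The three bounds give

$$|v(t)-\tanh w(t_0,t)|\le\delta_0+\mathbb E_tr_A+\min\{2,o_R(t)\}.$$

Gaussian integration by parts gives $\mathbb E[w_0\tanh w(t_0,t)]\ge\sigma_0^2\mu_0$. By dominated convergence,

$$\liminf_{R\to\infty}\mathbb E[w_0g_2(\xi)]\ge\sigma_0^2+\delta_0\sigma_0(\sigma_0\mu_0-\delta_0)-2\sigma_0(\mathbb Er_A^2)^{1/2}.$$

The right-hand side exceeds $\sigma_0^2$ for large $A$. Choose such an $A$, and then choose $R$ large. ∎

Fix these constants. For small $\varepsilon>0$ with $t_0+\varepsilon\le t_1$, let $I_-=[t_0-\varepsilon,t_0)$ and $I_+=[t_0,t_0+\varepsilon]$, both contained in $I$. The controls satisfy

$$|v_1|\le K+A\ \text{ on }I_-,\qquad|v_2|\le A/\varepsilon\ \text{ on }I_+,\qquad|v_1|\le\tanh(K+A)\ \text{ on }I_*,$$

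and each control vanishes outside its own windows. With $c(v)=\int_0^v\operatorname{artanh}y\,dy$, the costs are

$$\begin{aligned}J_1&=\mathbb E\Big[\frac12\int_{I_-}v_1^2\,dt+\int_{I_*}c(v_1)\,dt+\int_0^{x(T)}g_1(y)\,dy\Big],\\J_2&=\mathbb E\Big[\frac\varepsilon2\int_{I_+}v_2^2\,dt-\int_0^{x(T)}g_2(y)\,dy\Big].\end{aligned}\tag{4.6}$$

**Theorem 2.** *Assume (A4). For all sufficiently small $\varepsilon$, the game (4.1), (4.6) is convex and has no Nash equilibrium.*

*Proof.* We have $c''\ge1$, $g_1'\ge-1$, $g_2'\le1$, $|I_-\cup I_*|\le1$ and $|I_+|=\varepsilon$. By the Cauchy–Schwarz inequality, each player's second variation is nonnegative. So the game is convex.

Suppose that $(v_1,v_2)$ is an equilibrium, and put $M_i(t)=\mathbb E_tg_i(x(T))$. These martingales are bounded, and they are continuous because the filtration is Brownian. The first-order conditions are

$$v_1=-M_1\text{ on }I_-,\qquad v_2=M_2/\varepsilon\text{ on }I_+,\qquad v_1=-\tanh M_1\text{ on }I_*.\tag{4.7}$$

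**Step 1: Monotonicity at $t_0$.** Lemma 4 on $I_*$ shows that $x$ solves (4.3). Hence $x(T)=\Phi(x(t_2))$ and

$$M_i(t_0+\varepsilon)=m_i(t_0+\varepsilon,x(t_0+\varepsilon)).$$

Let $U$ solve (4.2) with $\mu(y)=y/\varepsilon$ and terminal value $m_2(t_0+\varepsilon,\cdot)$ on every interval $[t',t_0+\varepsilon]$ with $t'>t_0$. By Lemma 4, $M_2(t)=U(t,x(t))$ for $t\in(t_0,t_0+\varepsilon]$.

On each of these intervals, $x$ solves a scalar Lipschitz equation, whose flow is increasing. Thus $U(t,\cdot)$ is odd, nondecreasing and bounded by $A$. By Lemma 5(i), $M_1(t)-M_2(t)$ is also a deterministic nondecreasing function of $x(t)$.

Nondecreasing functions of one random variable have nonnegative covariance. Apply this conditionally on $\mathcal F_r$, $r\le t_0$, to the pairs $(x(t),M_1(t))$ and $(M_2(t),M_1(t)-M_2(t))$. Letting $t\downarrow t_0$ gives

$$\operatorname{Cov}_r(x(t_0),M_1(t_0))\ge0,\qquad\operatorname{Var}_rM_2(t_0)\le\operatorname{Var}_rM_1(t_0).\tag{4.8}$$

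**Step 2: A shock forms at $t_0$.** In Steps 2 and 3 we use the time variable $\tau=(t-t_0)/\varepsilon\in[0,1]$. The drift of $x$ is then $M_2$, and the variance rate of the noise is

$$\nu(\tau)=\varepsilon|\varsigma(t_0+\varepsilon\tau)|^2\le C\varepsilon^3\tau^2.$$

The function

$$H(\tau,x)=\int_0^xU(\tau,y)\,dy+\frac12\int_\tau^1\nu(s)U_x(s,0)\,ds$$

is even, convex and $A$-Lipschitz in $x$. It solves $H_\tau+\frac12\nu H_{xx}+\frac12H_x^2=0$.

For $0<\tau<\tau'\le1$ and $h=\tau'-\tau$, put

$$Q(x)=\max_y\Big\{H(\tau',x+y)-\frac{y^2}{2h}\Big\}.$$

We claim that

$$Q\le H(\tau,\cdot)\le Q+A\Big(\int_\tau^{\tau'}\nu\,ds\Big)^{1/2}.\tag{4.9}$$

Let $w$ be the noise increment on $[\tau,\tau']$. By Itô's formula, $H(\tau,x)$ is the maximum of

$$\mathbb E\Big[H\Big(\tau',x+\int_\tau^{\tau'}v\,ds+w\Big)-\frac12\int_\tau^{\tau'}v^2ds\Big]$$

over bounded adapted $v$. Constant $v$ and Jensen's inequality give the lower bound in (4.9). The Lipschitz property and $\int v^2\ge(\int v)^2/h$ give the upper bound.

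By Lemma 5(ii) and continuity, there are $\kappa>1$ and $y_0>0$, independent of small $\varepsilon$, such that $\partial_xm_2(t_0+\varepsilon,\cdot)\ge\kappa$ on $[0,y_0]$. Choose $\vartheta\in(0,1)$ with $\kappa(1-\vartheta)>1$. Put $\tau_j=\vartheta^j$, $h_j=\tau_j-\tau_{j+1}$, and

$$e_0=\frac{\kappa y_0^2}2,\qquad e_{j+1}=A\Big(\int_{\tau_{j+1}}^{\tau_j}\nu\,ds\Big)^{1/2}\le C\varepsilon^{3/2}\tau_j^{3/2}.$$

We construct $\ell_j\ge0$ such that

$$H(\tau_j,y)-H(\tau_j,0)\ge\ell_j|y|-e_j\ \text{ for all }y,\qquad\ell_{j+1}^2\ge\ell_j^2-\frac{2e_j}{h_j}.\tag{4.10}$$

For $j=0$, the first inequality holds with $\ell_0=\kappa y_0$. Suppose it holds for $j$, and define $Q$ with $(\tau,\tau')=(\tau_{j+1},\tau_j)$. Let $y_*\ge0$ be a maximizer for $Q(0)$, and set

$$\ell_{j+1}=y_*/h_j=U(\tau_j,y_*).$$

The induction hypothesis and convexity give

$$\tfrac12\ell_j^2h_j-e_j\le Q(0)-H(\tau_j,0)\le\ell_{j+1}y_*-\frac{y_*^2}{2h_j}=\tfrac12\ell_{j+1}^2h_j.$$

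This is the second inequality in (4.10). Moreover,

$$Q(x)\ge H(\tau_j,x+y_*)-\frac{y_*^2}{2h_j}\ge Q(0)+\ell_{j+1}x.$$

Since $Q$ is even, (4.9) now gives the first inequality for $j+1$.

The number $\ell_0^2-2e_0/h_0=\kappa y_0^2(\kappa-(1-\vartheta)^{-1})$ is positive and independent of $\varepsilon$. On the other hand, $\sum_{j\ge1}e_j/h_j\le C\varepsilon^{3/2}$. Hence $\ell:=\inf_j\ell_j>0$ for small $\varepsilon$. Fix such an $\varepsilon$. This choice does not depend on the equilibrium.

**Step 3: A gap in the law of $M_2(t_0)$.** By convexity and (4.10), $yU(\tau_j,y)\ge\ell|y|-e_j$. Let $x_j$ and $M_{2,j}$ be the values of $x$ and $M_2$ at the rescaled time $\tau_j$. Then

$$|x_j|\,(\ell-|M_{2,j}|)\le e_j=O(\tau_j^{3/2}).$$

On the event $\{|M_2(t_0)|<\ell\}$, continuity of $M_2$ gives $x_j/\tau_j\to0$. In particular, $x(t_0)=0$ on this event.

The noise on $[0,\tau_j]$ has standard deviation $O(\tau_j^{3/2})$. Therefore $(x_j-x(t_0))/\tau_j\to M_2(t_0)$ in probability, and $M_2(t_0)=0$ a.s. on the same event. We conclude that

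$$M_2(t_0)\notin(0,\ell)\quad\text{a.s.}\tag{4.11}$$

**Step 4: The gap cannot be crossed.** Let $r=t_0-h\in I_-$. By (4.7),

$$x(t_0)=x(r)-\int_r^{t_0}M_1\,dt+w(r,t_0),\qquad\operatorname{Var}w(r,t_0)\le Ch^3.$$

Take the conditional covariance with $M_1(t_0)$. The martingale property and (4.8) give

$$\int_r^{t_0}\operatorname{Var}_rM_1(t)\,dt\le\mathbb E_r[w(r,t_0)M_1(t_0)]\le Ch^{3/2}.$$

The integrand is nondecreasing in $t$, so $\operatorname{Var}_rM_1(t_0-h/2)\le Ch^{1/2}$. Apply this at the times $t_0-2^{-j}h$, sum the orthogonal increments, and use continuity at $t_0$. With (4.8), this yields

$$\mathbb E_r|M_2(t_0)-M_2(r)|^2\le\operatorname{Var}_rM_1(t_0)\le C(t_0-r)^{1/2}\quad\text{a.s.},$$

where $C$ is deterministic.

Choose $r_0\in I_-$ with $C(t_0-r_0)^{1/2}\le\ell^2/16$. By (4.11) and continuity, almost surely

$$|M_2(r)-\ell/2|\ge\ell/4\qquad\text{for all }r\in[r_0,t_0].$$

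Thus $\{M_2(t_0)>0\}=\{M_2(r_0)>\ell/2\}$ up to a null set, so this event belongs to $\mathcal F_{r_0}$.

However, the controls are bounded. With $\bar g(y)=\mathbb Eg_2(y+w(t_0,T))$, there is a constant $C'$ such that

$$\bar g\big(x(r_0)+w(r_0,t_0)-C'\big)\le M_2(t_0)\le\bar g\big(x(r_0)+w(r_0,t_0)+C'\big).$$

The variable $w(r_0,t_0)$ is a nondegenerate Gaussian independent of $\mathcal F_{r_0}$, and $\bar g(-\infty)<0<\bar g(+\infty)$. Hence

$$0<\mathbb P(M_2(t_0)>0\mid\mathcal F_{r_0})<1\quad\text{a.s.},$$

which is a contradiction. ∎

## 5. Nonzero-sum games with convolution kernels

We return to the delayed equation and fix the dynamics

$$X(t)=\phi(t)+\int_0^tb(t,s,\mathbf X(s))\,ds+\int_0^tB(t-s)\sum_{i=1}^Nu_i(s)\,ds+\int_0^tS(t-s)\,dW(s).\tag{5.1}$$

A *game for (5.1)* is any choice of control sets and costs satisfying (A2) for some $L$.

**Theorem 3.** *Let $N\ge2$ and $q\in(2,\infty)$, and let $\phi,b$ satisfy (A1). Let $B\in L^q(0,T;\mathbb R^{n\times d})$ and $0\neq S\in L^q(0,T;\mathbb R^{n\times m})$. The following are equivalent:*

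*(a) $B=S\Theta$ a.e. on $(0,T)$ for some constant matrix $\Theta$;*

*(b) every convex game for (5.1) has exactly one Nash equilibrium;*

*(c) every convex game for (5.1) has at least one Nash equilibrium.*

*Proof.* Theorem 1, with $\theta=(\Theta,\dots,\Theta)$ and $\rho=0$, shows that (a) implies (b). Clearly (b) implies (c). We now assume that (a) fails and construct a convex game without equilibrium.

**Step 1: A functional that sees the control but not the noise at $t_0$.** The sets

$$\{\Theta:B=S\Theta\text{ a.e. on }(0,T-t)\}$$

are affine subspaces, possibly empty, that decrease as $t\downarrow0$. If all were nonempty, they would stabilize by finite dimensionality, and (a) would hold. We can therefore fix $t_0\in(0,T)$ such that this set is empty for $t=t_0$ and $S\ne0$ in $L^q(0,T-t_0)$.

For $\psi\in C_c^\infty((0,T);\mathbb R^n)$, extended by zero, define the smooth functions

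$$\beta_\psi(t)=\int_0^TB(\tau)^\top\psi(t+\tau)\,d\tau,\qquad\varsigma_\psi(t)=\int_0^TS(\tau)^\top\psi(t+\tau)\,d\tau.$$

Let $\mathcal T=\{\psi:\varsigma_\psi(t_0)=0\}$.

Suppose that $\beta_\psi(t_0)=0$ for all $\psi\in\mathcal T$. Then there is a matrix $\Theta$ with $\beta_\psi(t_0)=\Theta^\top\varsigma_\psi(t_0)$ for all $\psi$. This gives $B=S\Theta$ on $(0,T-t_0)$, which is excluded.

Suppose instead that $\varsigma_\psi'(t_0)=0$ for all $\psi\in\mathcal T$. By the same argument, the function $\widetilde S=S(\cdot-t_0)1_{(t_0,T)}$ solves $\widetilde S'=\widetilde S\Theta'$ in distributions on $(0,T)$, for a constant matrix $\Theta'$. It is then a classical solution. Since it vanishes on $(0,t_0)$, it vanishes identically, which is also excluded.

A real vector space is not the union of two proper subspaces. Hence there is $\psi$ with

$$\varsigma_\psi(t_0)=0,\qquad\varsigma_\psi'(t_0)\ne0,\qquad\beta_\psi(t_0)\ne0.$$

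**Step 2: Embedding the scalar game.** For $X\in L^2(0,T;\mathbb R^n)$, extended by $\phi$ to $[-\delta,0)$, put

$$\xi(X)=\int_0^T\psi(t)\cdot\Big[X(t)-\phi(t)-\int_0^tb(t,s,\mathbf X(s))\,ds\Big]dt.$$

By (A1), the function $x\mapsto\int_s^T\psi(t)\cdot b(t,s,x)dt$ has a bounded Lipschitz gradient, uniformly in $s$. Hence $\xi$ has a bounded Lipschitz gradient on $L^2$. For the solution of (5.1), the stochastic Fubini theorem gives

$$\xi(X)=\int_0^T\beta_\psi(t)\cdot\sum_iu_i(t)\,dt+\int_0^T\varsigma_\psi(t)\cdot dW(t).\tag{5.2}$$

Apply Section 4 with $\varsigma=\varsigma_\psi$ and an interval $I$ on which $\beta_\psi$ does not vanish. For $i=1,2$ and $t$ in the windows of player $i$, let $\mathbf U_i(t)$ consist of the vectors $v\beta_\psi(t)/|\beta_\psi(t)|^2$, where $v$ ranges over the scalar control interval. Let $c_i(t,u)$ be the running cost in (4.6), evaluated at $v=\beta_\psi(t)\cdot u$. In all other cases take $\mathbf U_i(t)=\{0\}$ and $c_i=0$. Finally, set

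$$G_1(X)=\int_0^{\xi(X)}g_1(y)\,dy,\qquad G_2(X)=-\int_0^{\xi(X)}g_2(y)\,dy,\qquad G_i=0\quad(i>2).$$

These data satisfy (A2) with bounded gradients. By (5.2), the bijection $u_i\mapsto v_i=\beta_\psi\cdot u_i$ identifies this game with the game of Theorem 2. It is therefore convex and has no Nash equilibrium. ∎

**Remark 2.** The game just constructed has time-dependent control sets, and its state costs are nonlinear functions of an integral of the path. We do not claim that (a) is necessary within the smaller class of running costs. Controls in the diffusion coefficient, which are allowed in [17], are not covered by Theorems 1 and 3.

In the following examples $n=m=d=1$ and $N\ge2$.

**Example 1 (fractional noise).** Let $S(t)=t^{H-1/2}$ with $H\in(0,1)$. If $B=S$, every convex game has exactly one equilibrium, for every $H$. If $B=1$, every convex game has an equilibrium if and only if $H=1/2$. Thus noise rougher than Brownian motion loses this property, just as smoother noise does.

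**Example 2 (state and control delays).** Let $S=1$. If $B=1$, every convex game has exactly one equilibrium, whatever the pointwise and average state delays are.

A control delay $\delta_1\in(0,T)$ corresponds to $B=1_{(\delta_1,T)}$. By Theorem 3, some convex game then has no equilibrium. On the other hand, (A3) holds with $\varepsilon\le C\sqrt{\delta_1}$. For fixed $L$, Theorem 1 therefore still applies when $\delta_1$ is small enough.

**Example 3.** The equilibrium formula in [17, Proposition 1] presupposes a solution of the coupled system, and such a solution need not exist. In the notation of [17, Example 1], take $T=3$, $\phi=1_{(1,2)}$ and

$$b_1(t,s)=1_{\{s<1\}}\big(1_{(1,2)}+2\cdot1_{(2,3)}\big)(t),\qquad b_2(t,s)=1_{\{s<1\}}\big(2\cdot1_{(1,2)}+1_{(2,3)}\big)(t).$$

Let all other kernels vanish. Take $q_1=1_{(1,2)}$, $q_2=1_{(2,3)}$, $\tilde q_i=0$, $r_i=\tilde r_i=1/2$ and $\delta_i=1$.

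With $y_i=\mathbb E\int_0^1u_i\,dt$, the first-order conditions imply

$$y_1=-(1+y_1+2y_2),\qquad y_2=-(2y_1+y_2).$$

The first equation gives $y_1+y_2=-1/2$ and the second gives $y_1+y_2=0$. Hence no equilibrium exists.

## References

[1] E. Abi Jaber, E. Neuman, M. Voß, Equilibrium in functional stochastic games with mean-field interaction, arXiv:2306.05433.

[2] F. Antonelli, J. Ma, Weak solutions of forward-backward SDE's, Stoch. Anal. Appl. 21 (2003) 493–514.

[3] F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Process. Appl. 99 (2002) 209–286.

[4] F. Delarue, R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, Stochastic Process. Appl. 130 (2020) 1000–1040.

[5] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[6] N. Fontana, Optimal control and mean field games in weak formulation for stochastic Volterra equations, arXiv:2612.22430.

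[7] D. Frankel, A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, Quart. J. Econom. 115 (2000) 285–304.

[8] C. Harris, P. Reny, A. Robson, The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization, Econometrica 63 (1995) 507–544.

[9] K. Hu, Z. Ren, N. Touzi, On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.

[10] O.A. Ladyženskaja, V.A. Solonnikov, N.N. Ural'ceva, Linear and Quasi-linear Equations of Parabolic Type, American Mathematical Society, 1968.

[11] W. Li, H. Wang, J. Yong, Solvability of coupled forward-backward Volterra integral equations, arXiv:2412.04268.

[12] J. Ma, P. Protter, J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields 98 (1994) 339–359.

[13] W. Meng, J. Shi, T. Wang, J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, arXiv:2302.03339.

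[14] E. Neuman, S. Tuschmann, Stochastic graphon games with memory, arXiv:2411.05896.

[15] F. Viens, J. Zhang, A martingale approach for fractional Brownian motions and related path dependent PDEs, Ann. Appl. Probab. 29 (2019) 3489–3540.

[16] H. Wang, J. Yong, C. Zhou, Linear-quadratic optimal controls for stochastic Volterra integral equations: causal state feedback and path-dependent Riccati equations, arXiv:2204.08694.

[17] B. Yang, T. Guo, Anticipated backward stochastic Volterra integral equations and their applications to nonzero-sum stochastic differential games, arXiv:2501.14263.

[18] J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, Probab. Theory Related Fields 142 (2008) 21–77.
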